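# A Short Proof of the Price of Anarchy Bound for a Robust Nash-Cournot Game

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han, Lo, Sun and Yang bounded the price of anarchy of an $n$-person Nash-Cournot game in which the cost matrix is positive definite with nonnegative entries and the opponents' flow is known only up to a bounded perturbation. We derive their bound from the equilibrium condition by expanding a single square. The published statement has two misprints, and it leaves implicit that each player carries the same demand in the two flows being compared. We prove the corrected statement and show by examples that each of the three corrections is necessary.

**Key words:** *price of anarchy, robust Nash-Cournot equilibria, degree of asymmetry, system optimum*

**Mathematics Subject Classification:** *90B18, 91A10, 90C33*

## 1 Introduction

Consider $n$ players who together ship a demand $d>0$ over $m$ parallel links. Player $k\in\mathcal N=\{1,\dots,n\}$ chooses a flow $v^k\in R^m_+$, and the feasible set is

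$$\Omega=\Big\{v\ \Big|\ v=\sum_{k\in\mathcal N}v^k,\ \ e^\top v=d,\ \ v^k\ge 0\ \ \forall k\in\mathcal N\Big\},$$

where $e=(1,\dots,1)^\top$. A flow is always given together with its decomposition among the players, and we write $v^{-k}=v-v^k$. The link costs are $Av$, where $A$ is positive definite but need not be symmetric. Thus Player $k$ pays $(v^k)^\top Av$ and the total cost is $v^\top Av$.

In the robust game, each player guards against the worst error in his or her estimate of $v^{-k}$. Let $v^*$ be an equilibrium of this game and let $\bar v$ be a system optimum, that is, a minimizer of the total cost over $\Omega$. The *price of anarchy* (PA), a notion due to Koutsoupias and Papadimitriou [8], is

$$\varrho=\frac{Z_u}{Z_s},\qquad Z_u=(v^*)^\top Av^*,\qquad Z_s=\bar v^\top A\bar v>0 .$$

For linear latencies and unsplittable flows, the PA was determined by Awerbuch, Azar and Epstein [1] and, for unit demands, also by Christodoulou and Koutsoupias [2]. Perakis [9] treated nonatomic games with asymmetric costs by means of Hammond's degree of asymmetry [5]. Correa, Schulz and Stier-Moses [3] gave short proofs of several nonatomic bounds. Building on the robust equilibria of Hayashi, Yamashita and Fukushima [7], Han, Lo, Sun and Yang [6, Theorem 4.3] obtained a bound for the present game when $A$ has nonnegative entries. Theirs is the only proof of that bound known to us.

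The proof in [6] first lets every player deviate to his or her share of $\bar v$, which leaves the cross term $\bar v^\top Av^*$ to be estimated. Following the approach of [9], it then applies the Cauchy-Schwarz inequality in a weighted norm, an operator norm estimate, and an arithmetic-geometric mean inequality with two free parameters. Finally, it chooses the parameters through a constrained fractional program, whose solution is stated without derivation.

In this paper we keep the deviation step and replace the other four steps by the inequality $z^\top Az\ge0$ for one explicit vector $z$. No parameter remains to be optimized. The general pattern, in which deviation inequalities are summed and the cross term is bounded by a combination of the two total costs, is standard. It appears in [2] and was formalized as smoothness by Roughgarden [10]. Our contribution is the choice of a square that gives the constants of [6] directly.

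The theorem in [6] is false if read literally, because of a missing transpose, a missing factor in one constant, and an unstated condition on the players' demands. We prove it in the form that the argument of [6] supports, with no other change to the hypotheses or the bound. Section 2 collects the definitions, and Section 3 contains the complete proof. Section 4, which the proof does not use, justifies the three corrections. Section 5 concludes.

## 2 Preliminaries

### 2.1 Robust Nash-Cournot Equilibria

We use the uncertainty model of [6, Assumption 3.1].

**Assumption 2.1.** The matrix $A$ is known exactly. Player $k$ regards as possible every opponents' flow $v^{-k}+\delta$ with $\|\delta\|\le\rho_k$ and $e^\top\delta=0$, where $\rho_k\ge0$ is given and $\|\cdot\|$ is the Euclidean norm.

Let $P=I_m-\frac1m ee^\top$ be the orthogonal projection onto the hyperplane $e^\top\delta=0$, and let $\tilde A=AP$. On this hyperplane $x^\top A\delta=(\tilde A^\top x)^\top\delta$, and $\tilde A^\top x$ itself lies in the hyperplane. Hence the worst-case cost of a flow $x$ for Player $k$ is

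$$\tilde f_k(x,v^{-k})=x^\top A(x+v^{-k})+\rho_k\|\tilde A^\top x\| .$$

When the opponents' flows are fixed, the constraint $e^\top v=d$ fixes the amount that Player $k$ must ship. So $v^*\in\Omega$ is a *robust Nash-Cournot equilibrium* if, for every $k\in\mathcal N$,

$$\tilde f_k(v^{k*},v^{-k*})\le\tilde f_k(x,v^{-k*})\qquad\text{for all }x\ge0\text{ with }e^\top x=e^\top v^{k*}.\tag{2.1}$$

### 2.2 The Degree of Asymmetry

Let $S=(A+A^\top)/2$. This matrix is symmetric and positive definite, and $x^\top Sx=x^\top Ax$ for all $x$.

**Definition 2.2** ([5]). The *degree of asymmetry* of $A$ is the number $c^2$, with $c>0$, given by

$$c^2=\sup_{x\ne0}\frac{x^\top A^\top S^{-1}Ax}{x^\top Sx}.$$

## 3 A Bound on the Price of Anarchy

**Theorem 3.1.** *Let $A$ be positive definite with $A_{ij}\ge0$ for all $i,j$, and let Assumption 2.1 hold. Let $v^*$ be a robust Nash-Cournot equilibrium and $\bar v$ a system optimum with $e^\top\bar v^k=e^\top v^{k*}$ for all $k$. Suppose that $\bar\alpha,\underline\alpha\in[0,1]$ satisfy $\bar v^k\le\bar\alpha\bar v$ and $v^{k*}\ge\underline\alpha v^*$ for all $k$. Put*

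$$\beta=1-\underline\alpha,\qquad t=\frac{2\bar\alpha+\beta^2c^2+\beta c\sqrt{\beta^2c^2+4\bar\alpha}}{2},\qquad b_2=\frac{c}{2\sqrt t},$$

$$R=\sum_{k\in\mathcal N}\rho_k\big(\|\tilde A^\top\bar v^k\|-\|\tilde A^\top v^{k*}\|\big).$$

*Then $1-\beta b_2>0$ and*

$$\varrho\le t+\frac{1}{1-\beta b_2}\cdot\frac{R}{Z_s}.\tag{3.1}$$

*Proof.* Since $\bar v\neq0$, we have $\bar\alpha>0$. By the quadratic formula, $\sqrt t$ is the positive root of $r^2=\bar\alpha+\beta cr$. Therefore

$$t=\bar\alpha+2\beta b_2t,\tag{3.2}$$

and in particular $\beta b_2<1/2$.

Take $x=\bar v^k$ in (2.1) and sum over $k$. Since $\bar v^k+v^{-k*}\le\bar\alpha\bar v+\beta v^*$ and the row vector $(\bar v^k)^\top A$ is nonnegative, we obtain

$$Z_u-R\le\sum_{k\in\mathcal N}(\bar v^k)^\top A(\bar v^k+v^{-k*})\le\bar\alpha Z_s+\beta\,\bar v^\top Av^*.\tag{3.3}$$

Now let $z=c\sqrt t\,\bar v-S^{-1}Av^*$. Then

$$0\le z^\top Sz=c^2tZ_s-2c\sqrt t\,\bar v^\top Av^*+(v^*)^\top A^\top S^{-1}Av^*.$$

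The last term is at most $c^2Z_u$ by the definition of $c$, so

$$\bar v^\top Av^*\le b_2(tZ_s+Z_u).\tag{3.4}$$

Substituting (3.4) into (3.3) and using (3.2) gives

$$Z_u-R\le tZ_s+\beta b_2(Z_u-tZ_s).$$

That is, $(1-\beta b_2)(Z_u-tZ_s)\le R$, which is (3.1). □

**Remark 3.2.** By (3.2), the bound can be written as

$$\varrho\le t+\frac{2t}{t+\bar\alpha}\cdot\frac R{Z_s},$$

so the coefficient of the uncertainty term always lies in $[1,2)$. No sign condition on $R$ is needed. If all $\rho_k$ vanish, we get $\varrho\le t$, which is (4.17) of [6]. If in addition $c=\bar\alpha=\beta=1$, then $t$ is the constant $(3+\sqrt5)/2$ of [1].

**Remark 3.3.** Theorem 3.1 also holds with $c$ replaced by $2$ in the definitions of $t$ and $b_2$. To see this, take $z=\sqrt t\,\bar v-v^*$ instead. Since $(v^*)^\top A\bar v\ge0$,

$$0\le z^\top Az\le tZ_s+Z_u-\sqrt t\,\bar v^\top Av^*.$$

This is (3.4) with $b_2=1/\sqrt t$, and the rest of the proof is unchanged. In particular, if all $\rho_k$ vanish, the hypotheses of the theorem give $\varrho\le3+2\sqrt2$ however asymmetric $A$ is. The same constant arises in the priority-based routing model of Farzad, Olver and Vetta [4].

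## 4 The Three Corrections

Theorem 3.1 differs from the printed text of [6, Theorem 4.3] in the following respects.

**(a) The transpose.** Formula (4.11) of [6] has $\tilde A$ where we have $\tilde A^\top$. The player's problem (3.4) of [6], from which that formula is derived, has $\tilde A^\top$.

**(b) The constant $b_2$.** In [6], $b_2$ is meant to be the point at which the fractional program (4.14) attains the value $t$. Its objective, with $b_1=c^2/(4b)$, is $\big(\bar\alpha+\beta c^2/(4b)\big)/(1-\beta b)$. We have

$$\bar\alpha+\frac{\beta c^2}{4b}-t(1-\beta b)=\frac\beta b\Big(b\sqrt t-\frac c2\Big)^2,$$

so for $\beta>0$ that point is $b=c/(2\sqrt t)$, which is our $b_2$. For $\beta=0$ the value of $b_2$ does not affect the bound. Formula (4.16) of [6] reads

$$b_2=\frac{t-\bar\alpha-\sqrt{(t-\bar\alpha)^2-\beta^2c^2t}}{2}.$$

The radicand is zero, so this equals $(t-\bar\alpha)/2$. With the denominator $2\beta t$ in place of $2$, it equals $c/(2\sqrt t)$.

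**(c) The demands.** The proof in [6] uses $\bar v^k$ as a feasible response to $v^{-k*}$. This requires $e^\top\bar v^k=e^\top v^{k*}$, which we have stated explicitly. The condition excludes no equilibrium and no optimal total flow, since one can always take $\bar v^k=(e^\top v^{k*}/d)\,\bar v$.

The first example shows that (a) and (b) are necessary. It also shows that, for every $n\geq 2$, the coefficient of $R/Z_s$ in (3.1) cannot be reduced when $c=1$ and $\bar\alpha=\underline\alpha=1/n$.

**Example 4.1.** Let $n\ge2$, $d=1$ and

$$A=\begin{pmatrix}1&2&3\\2&5&0\\3&0&46\end{pmatrix},\qquad x^\top Ax=(x_1+2x_2+3x_3)^2+(x_2-6x_3)^2+x_3^2 .$$

Then $A$ is positive definite, $c=1$, and $\bar v=(1,0,0)^\top$ is a system optimum with $Z_s=1$. For small $\varepsilon>0$, put

$$u_\varepsilon=(1-\varepsilon,\varepsilon,0)^\top,\qquad v^{k*}=u_\varepsilon/n,\qquad \bar v^k=\bar v/n .$$

We may take $\bar\alpha=\underline\alpha=1/n$, which gives $t=1$ and $b_2=1/2$.

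The function $h(x)=\|\tilde A^\top x\|=\|PAx\|$ is convex and positively homogeneous. It is smooth near $\bar v$, with $\nabla h(\bar v)=(2,-2,43)^\top/\sqrt2$. Hence $\phi(\varepsilon)=h(u_\varepsilon)$ satisfies $\phi'(0)<0$. Give every player the radius

$$\rho_k=\Big(1+\frac1n\Big)\frac{1+2\varepsilon}{|\phi'(\varepsilon)|}.$$

The gradient of $\tilde f_k(\cdot,v^{-k*})$ at $v^{k*}$ is

$$g=\Big(1+\frac1n\Big)(1+\varepsilon,\ 2+3\varepsilon,\ 3-3\varepsilon)^\top+\rho_k\nabla h(u_\varepsilon).$$

The choice of $\rho_k$ gives $g_1=g_2$, and $g_3>g_1$ for small $\varepsilon$. Since $\tilde f_k(\cdot,v^{-k*})$ is convex, $v^*=u_\varepsilon$ is an equilibrium. Moreover,

$$\varrho=1+2\varepsilon+2\varepsilon^2,\qquad R=\rho_1\big(\phi(0)-\phi(\varepsilon)\big)=\Big(1+\frac1n\Big)\varepsilon+O(\varepsilon^2).$$

As $\varepsilon\downarrow0$, the ratio $(\varrho-t)/(R/Z_s)$ therefore tends to $2n/(n+1)=1/(1-\beta b_2)$. So no smaller coefficient is valid. The printed value of $b_2$ gives the strictly smaller coefficient $1/(1-\beta^2/2)$, and that bound fails for small $\varepsilon$.

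For (a), observe that $\tilde A\bar v=-\frac13(3,1,40)^\top$ and $\tilde A(u_\varepsilon-\bar v)=\varepsilon(1,3,-3)^\top$. These vectors have inner product $38\varepsilon>0$, so $\|\tilde Au_\varepsilon\|>\|\tilde A\bar v\|$. Without the transposes, $R$ would be negative. With either value of $b_2$, the bound would then give $\varrho<1$, which is false.

The second example shows that (c) is necessary.

**Example 4.2.** Let $n=m=2$, $d=1$ and

$$A=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad v^{1*}=\bar v^2=(1,0)^\top,\qquad v^{2*}=\bar v^1=0 .$$

Take $\bar\alpha=1$ and $\underline\alpha=0$. The flow $(1-s,s)^\top$, $0\le s\le1$, has total cost $1+2s+2s^2$, so $\bar v$ is a system optimum. Player 1's worst-case cost for this flow is $1+2s+2s^2+\rho_1(1+2s)/\sqrt2$, and Player 2 has no demand. Hence $v^*$ is an equilibrium for all $\rho_1,\rho_2\ge0$, and $\varrho=1$. But $R=(\rho_2-\rho_1)/\sqrt2$, so the right-hand side of (3.1) tends to $-\infty$ as $\rho_1\to\infty$ with $\rho_2$ fixed.

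## 5 Conclusions

For a positive definite cost matrix with nonnegative entries and matching player demands, we derived the corrected bound of Han, Lo, Sun and Yang from one deviation inequality and one square. The argument gives the coefficient of the uncertainty term in the closed form $2t/(t+\bar\alpha)$. This coefficient is best possible for symmetric costs and equal shares. We make no claim of sharpness for other values of the parameters.

## References

[1] B. Awerbuch, Y. Azar and A. Epstein, The price of routing unsplittable flow, *SIAM J. Comput.* 42 (2013) 160–177.

[2] G. Christodoulou and E. Koutsoupias, The price of anarchy of finite congestion games, in *Proceedings of the 37th Annual ACM Symposium on Theory of Computing*, 2005, pp. 67–73.

[3] J.R. Correa, A.S. Schulz and N.E. Stier-Moses, A geometric approach to the price of anarchy in nonatomic congestion games, *Games Econom. Behav.* 64 (2008) 457–469.

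[4] B. Farzad, N. Olver and A. Vetta, A priority-based model of routing, *Chicago J. Theoret. Comput. Sci.* (2008), Article 1.

[5] J.H. Hammond, *Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms*, PhD Thesis, MIT, 1984.

[6] D. Han, H.K. Lo, J. Sun and H. Yang, Second-order cone reformulation and the price of anarchy of a robust Nash-Cournot game, *Pac. J. Optim.* 6 (2010) 211–226.

[7] S. Hayashi, N. Yamashita and M. Fukushima, Robust Nash equilibria and second-order cone complementarity problems, *J. Nonlinear Convex Anal.* 6 (2005) 283–296.

[8] E. Koutsoupias and C.H. Papadimitriou, Worst-case equilibria, in *Proceedings of the 16th Annual Symposium on Theoretical Aspects of Computer Science*, 1999, pp. 404–413.

[9] G. Perakis, The "price of anarchy" under nonlinear and asymmetric costs, *Math. Oper. Res.* 32 (2007) 614–628.

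[10] T. Roughgarden, Intrinsic robustness of the price of anarchy, *J. ACM* 62 (2015), Article 32.
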